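# The Detection Boundary for Connected Anomalies in Random Graphs, and a Calibrated Scan That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a connected anomaly in a random graph can be before it becomes undetectable. The $n$ nodes carry independent p-values. These are uniform, except on an unknown connected set of arbitrary shape with at least $n^\gamma$ nodes, where they have density $f$. Let the graph be a sparse random graph with branching number $b>1$, such as an Erdős–Rényi graph of mean degree $b$ or a random $(b+1)$-regular graph. For fixed square-integrable $f$ and $0<\gamma<1/2$, detection is possible if the Rényi divergence of $f$ of order $1/(1-\gamma)$ exceeds $\log b$, and impossible if it is smaller than $\log b$. We also find the boundary on Erdős–Rényi graphs of degree $n^a$, for decreasing densities whose tail exponents converge and satisfy a nondegeneracy condition. For Gaussian signals on the complete graph, it reduces to the Ingster–Donoho–Jin boundary. A single test attains both boundaries without knowing $f$, $\gamma$ or the graph model. It has vanishing size on every graph and runs in time $n^{1+o(1)}\Delta$, where $\Delta$ is the maximum degree. In contrast, the calibrated Berk–Jones scan with any fixed finite set of significance levels misses the sparse boundary for Gaussian signals.

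## 1 Introduction

Outbreaks, contamination events and coordinated online activity often appear as a connected group of nodes with unusually small p-values. Nonparametric scan statistics look for such a group by maximizing a goodness-of-fit score over connected subgraphs (McFowland, Speakman, and Neill 2013; Chen and Neill 2014). Wang, Neill, and Chen (2022) observed that this maximum is large even when there is no anomaly. Their calibrated scan, CNSS, compares the best subgraph of each size with its null expectation, and performs much better in experiments. They analyzed the null expectation on Erdős–Rényi graphs, and noted the lack of methods that are both scalable and backed by guarantees.

Their work raises a basic question. Once the multiplicity of subgraphs is accounted for, which anomalies can be detected at all, and does a calibrated scan detect them? We answer it on random graphs, with the following **key contributions:**

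- On sparse random graphs, we find the detection boundary for connected anomalies of polynomial size and arbitrary shape, for a fixed p-value density (Theorem 3). For a Gaussian shift $\mu$ and size $n^\gamma$ with $\gamma<1/2$, it is $\mu^2=2(1-\gamma)\log b$.
- On Erdős–Rényi graphs of polynomial degree, we find the boundary for decreasing densities under a tail condition (Theorem 4). In both regimes, no shape has a worse boundary than a path.
- We give one test that attains both boundaries and runs in near-linear time on these graphs (Theorem 2).
- We prove that no calibration makes the Berk–Jones scan, with a fixed finite set of levels, optimal for Gaussian signals on sparse random graphs (Theorem 1).

## 2 Related Work

*Algorithms* for graph scan statistics include greedy growth (Chen and Neill 2014) and color coding (Cadena, Chen, and Vullikanti 2019). Convex relaxations have detection guarantees in terms of the cut size or conductance of the anomaly (Sharpnack, Krishnamurthy, and Singh 2013; Qian and Saligrama 2014). We assume only connectivity.

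*Detection boundaries* without a graph were found by Ingster (1997) and Donoho and Jin (2004), and for general mixtures by Cai and Wu (2014). The closest result with a graph is due to Arias-Castro, Candès, Helgason, and Zeitouni (2008). For a path leaving the root of a binary tree, they found the Gaussian threshold $\sqrt{2\log 2}$. This agrees with the limit $\gamma\to0$ of our formula. Lattices were studied by Arias-Castro, Candès, and Durand (2011) and Arias-Castro and Grimmett (2013). Other families of sets were studied by Addario-Berry et al. (2010) and Choi, Patil, and Rinaldo (2026). To our knowledge, no sharp boundary was known for arbitrary connected anomalies in the graphs considered here.

Our proofs borrow several ideas. Massoulié, Stephan, and Towsley (2019) studied the overlap of two paths to show that a path planted in a sparse random graph can be invisible. We add node data to this calculation and truncate the second moment in the manner of Ingster. Conditioning on the data along one of two paths is familiar from directed polymers (Birkner 2004). The inequality in our sparse boundary is the moment condition for multiplicative cascades (Kahane and Peyrière 1976). Our pruning rule is a branching form of the CUSUM procedure (Page 1954), and calibration by null replicas follows Wang, Neill, and Chen.

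## 3 Limitations of Single-Level Scans

We observe a graph $\mathbb G$ on $n$ nodes and independent p-values $(p_v)$. Under $\mathcal H_0$ they are uniform on $[0,1]$. Under $\mathcal H_1(S)$, those in $S$ instead have distribution function $F$ and density $f$. Given $\gamma\in(0,1)$, the risk of a test is

$$\mathbb P_0(\text{reject})+\max_{S\text{ connected},\ |S|\ge n^\gamma}\mathbb P_S(\text{accept}).$$

These probabilities are conditional on $\mathbb G$, so the anomaly may be chosen after seeing the graph. A test *succeeds* if its risk tends to 0. We say that *every test fails* if the smallest risk tends to 1. For random graphs, both limits are in probability.

We use two graph models.

1. **Independent edges.** Distinct nodes $u,v$ are joined independently with probability $P_{uv}$. The symmetric matrix $P$ has entries in $[0,1]$ and a positive eigenvector $\psi$ with eigenvalue $b_n$. For some $K\le(\log n)^{O(1)}$ and all $u,v$,
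$$P_{uv}\le Kb_n/n,\qquad \psi_u\le K\psi_v. \tag{1}$$
2. **Random regular graphs.** The graph is uniform among $d$-regular graphs, for fixed $d\ge3$. Here $b_n=d-1$.

We call $\mathbb G$ a *sparse random graph with branching number $b$* if $b_n\to b\in(1,\infty)$. Examples include $G(n,b/n)$ and supercritical irreducible block models with fixed block proportions and edge probabilities of order $1/n$.

For $t>1$, the Rényi divergence from the uniform distribution is

$$D_t(F)=\frac1{t-1}\log\int_0^1 f^t .$$

It is nondecreasing in $t$, and continuous on $(1,2]$ if $f$ is square-integrable. For one-sided p-values from $N(\mu,1)$, it equals $t\mu^2/2$.

CNSS rejects for large $\max_{\alpha\in\mathcal L}T_\alpha$. Here $\mathcal L\subset(0,1)$ is a fixed finite set of levels, and $T_\alpha$ depends only on the graph and the indicators $\mathbf 1\{p_v\le\alpha\}$. Call any test of this form a *single-level scan*. Let $F_\alpha$ be the distribution whose density is $f$ averaged over $[0,\alpha]$ and over $(\alpha,1]$.

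**Theorem 1.** *Let $\mathbb G$ be a sparse random graph with branching number $b$. Fix $F$ and $\gamma<1/2$. If $D_{1/(1-\gamma)}(F_\alpha)<\log b$ for every $\alpha\in\mathcal L$, then the worst-case power of any single-level scan is at most $|\mathcal L|$ times its size, plus $o(1)$. In particular, it does not succeed.*

*Proof.* See Appendix A.2. ∎

For a Gaussian signal, strict convexity gives $D_t(F_\alpha)<D_t(F)$ for every $\alpha$. By continuity, Theorem 1 therefore applies on an interval of values of $\mu$ just above $\sqrt{2(1-\gamma)\log b}$. The test of the next section succeeds throughout that interval.

## 4 The Calibrated Thread Scan

A *thread* is a sequence $\sigma=(v_1,\dots,v_\ell)$ of distinct nodes in which each node after the first is adjacent to an earlier one. A *jump* is an index $i\ge2$ for which $v_i$ is not adjacent to $v_{i-1}$. Let $j(\sigma)$ count the jumps.

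Every connected set can be listed as a thread, but connected sets are far more numerous than paths. Scanning paths alone is not enough either, since a bushy anomaly contains few disjoint long paths. We therefore charge a penalty for each jump. Threads with few jumps are about as numerous as paths. Yet when degrees are small, every connected set contains many disjoint threads with few jumps (Lemma 3).

### 4.1 An Efficient Algorithm

For large $n$, put

$$\kappa=(\log\log n)^2,\qquad B=ne^{2\kappa},\qquad \ell_{\max}=\lceil\log^2n\rceil .$$

Let $M$ be the largest power of two not exceeding $\log\log\log n$. A *score function* $g$ is constant on each of $M$ equal subintervals of $[0,1]$, with values in $M^{-1}\mathbb Z\cap[-M,M]$. We compute three kinds of statistics.

**Thread statistics.** For each score function $g$, give a thread the score

$$g(\sigma)=\sum_i g(p_{v_i})-\kappa\, j(\sigma).$$

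A thread is *alive* if its length is at most $\ell_{\max}$ and all its prefixes, including itself, have nonnegative score. Set

$$T_g=\min\Big\{B,\ \sum_{\sigma\text{ alive}}e^{g(\sigma)}\Big\}.$$

**Path counts.** For each $\ell\le M$ and $y\in(M^{-1}\mathbb Z\cap[0,M])^\ell$, let $X_y$ count the paths $(v_1,\dots,v_\ell)$ with $p_{v_i}\le n^{-y_i}$ for all $i$. Set $T_y=\infty$ if $\ell\ge2$ and some node has at least $M$ neighbors with p-value at most $\max_i n^{-y_i}$. Otherwise set $T_y=X_y$.

**Global sums.** For each score function $g$, compute $\sum_v g(p_v)$.

Let $J$ be the total number of statistics, so that $J\le\log n$ for large $n$.

> **Algorithm 1: Calibrated thread scan (CTS).**
> 1. Draw $R=\lceil J\log n\rceil$ independent sets of uniform p-values on $\mathbb G$.
> 2. Compute all $J$ statistics on the data and on each replica.
> 3. Reject if some statistic is strictly larger on the data than on every replica.

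**Theorem 2.** *On every graph with maximum degree $\Delta\ge1$, CTS has size at most $1/\log n$ and uses $n^{1+o(1)}\Delta$ arithmetic operations.*

*Proof.* See Appendix B.1. ∎

### 4.2 The Boundary for Sparse Graphs

**Theorem 3.** *Let $\mathbb G$ be a sparse random graph with branching number $b$. Fix $\gamma\in(0,1)$ and a nonuniform density $f$.*

*(a) If $D_{1/(1-\gamma)}(F)>\log b$, or if $\gamma>1/2$, then CTS succeeds. The same holds on every sequence of graphs of maximum degree at most a fixed $d\ge3$, with $b=d-1$.*

*(b) If $\gamma<1/2$ and $D_t(F)<\log b$ for some $t>1/(1-\gamma)$, then every test fails. This holds even if $F$ is known and the anomaly is known to be a path.*

*Proof.* See Appendices B.2 and A.2. ∎

For square-integrable $f$ and $\gamma<1/2$, the two parts meet at

$$\boxed{D_{1/(1-\gamma)}(F)=\log b.}$$

The theorem also shows that random regular graphs have the worst boundary among all graphs of maximum degree $d$.

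### 4.3 The Boundary for Polynomial Degrees

When degrees grow, we let the signal grow too. Suppose that $F=F_n$ has a nonincreasing density, and that

$$F_n(n^{-y})=n^{-z(y)+o(1)}\qquad\text{for each }y\ge0, \tag{2}$$

for some function $z$. For $a\in(0,1]$, put $A_\ell=1+a(\ell-1)$ and

$$\gamma_a=\inf_{\ell\ge1}\ \inf_{y_1,\dots,y_\ell\ge0}\Big\{\sum_i z(y_i)+\frac12\Big(A_\ell-\sum_i y_i\Big)_+\Big\}. \tag{3}$$

A graph of degree $n^a$ has about $n^{A_\ell}$ paths with $\ell$ nodes. Formula (3) asks when the anomalous paths passing the levels $n^{-y_i}$ outnumber the null fluctuations of that count.

**Theorem 4.** *Fix $a\in(0,1]$ and $\gamma\in(0,1/2)$. Suppose that $F_n$ has a nonincreasing density and satisfies (2).*

*(a) If $\gamma>\gamma_a$, then CTS succeeds on every sequence of graphs of maximum degree at most $n^{a+o(1)}$, and hence on $G(n,n^{a-1})$.*

*(b) If $\gamma<\gamma_a$ and $z(a)>0$, then every test fails on $G(n,n^{a-1})$. This holds even if $F_n$ is known and the anomaly is known to be a path.*

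*Proof.* See Appendices B.3 and A.3. ∎

## 5 Examples

We use these results to answer three questions.

**Q1. How strong must the signal be on a sparse graph?** For $\gamma<1/2$, the critical Gaussian shift is $\sqrt{2(1-\gamma)\log b}$. The Berk–Jones model has a piecewise constant density with mass $\beta$ on $[0,\alpha]$. Its boundary is

$$\beta^t\alpha^{1-t}+(1-\beta)^t(1-\alpha)^{1-t}=b^{t-1},\qquad t=1/(1-\gamma).$$

**Q2. How much does connectivity help on a denser graph?** Take a Gaussian shift $\mu=\sqrt{2r\log n}$. Then $z(y)=(\sqrt y-\sqrt r)_+^2$ is convex, so the $y_i$ in (3) may be taken equal. Minimizing over their common value gives

$$\gamma_a=\inf_{\ell\ge1}A_\ell\,h\Big(\frac{\ell r}{A_\ell}\Big),\qquad h(x)=\begin{cases}\frac12-x,&x\le\frac14,\\ (1-\sqrt x)_+^2,&x>\frac14.\end{cases}$$

The condition $z(a)>0$ holds when $r<a$. When $r\ge a$ we have $\gamma_a=0$, so the condition costs nothing here.

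The term $\ell=1$ is the Ingster–Donoho–Jin boundary, and it is optimal on the complete graph $a=1$. For $a=1/4$ and $r=1/5$, the optimum is at $\ell=12$. Connectivity then lowers the critical size from $n^{0.3}$ to $n^{0.15}$.

**Q3. What do very heavy-tailed degrees change?** Let $\theta_v\ge1$ be i.i.d. with finite mean and infinite variance, and let $P_{uv}=\min\{1,\theta_u\theta_v/\sum_w\theta_w\}$. The nodes with $\theta_v\le C$ induce a sparse random graph of linear size. Its branching number is $\mathbb E[\theta^2;\theta\le C]/\mathbb E\theta$, which is arbitrarily large for large $C$.

Apply Theorem 3(b) to this subgraph, with an exponent between $\gamma$ and $1/2$. Every test then fails, for every fixed square-integrable $f$ and every $\gamma<1/2$. Global sums succeed for $\gamma>1/2$ whenever $f$ is nonuniform. Thus connectivity does not improve the worst-case critical size on these graphs.

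## 6 Limitations and Conclusions

Our results are asymptotic and assume independent p-values. The tuning of CTS was chosen for the proofs, and we report no experiments. We do not treat the boundary itself, localization of the anomaly, or diverging but subpolynomial branching numbers. We also claim no sharp boundary for lattices or for power-law degrees with finite variance. Theorem 1 shows that CNSS misses the sparse boundary for Gaussian signals, but does not determine its own boundary.

In summary, we found sharp limits for detecting connected anomalies of arbitrary shape in sparse random graphs and, under a tail condition, in Erdős–Rényi graphs of polynomial degree. One calibrated scan attains these limits in near-linear time.

# Technical Appendix

Appendix A proves the impossibility results. Appendix B analyzes CTS.

## A Lower Bounds

### A.1 Hiding a Path

Let $k=\lceil n^\gamma\rceil$ with $\gamma<1/2$. In this subsection, $\mathbb G$ follows either model of Section 3, and $b_n$ need not be bounded.

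For regular graphs we work in the configuration model, which pairs $dn$ half-edges uniformly. For fixed $d$, the resulting graph is simple with probability bounded away from zero, and is then uniform (Bollobás 1980). Convergence in probability therefore transfers to the uniform model.

Let $\pi,\pi'$ range over sequences of $k$ distinct nodes. An *interval* of $\pi$ is a nonempty set of consecutive nodes.

**Lemma 1.** *There are weights $w_\pi=w_\pi(\mathbb G)\ge0$, vanishing unless $\pi$ is a path in $\mathbb G$, and a number $H\le(\log n)^{O(1)}$, with the following properties. First, $1-o(1)\le\sum_\pi\mathbb Ew_\pi\le1$. Second, for every $\pi$ and all $x_v\ge0$,*

$$\sum_{\pi'}\mathbb E[w_\pi w_{\pi'}]\prod_{v\in\pi\cap\pi'}x_v\ \le\ \mathbb E[w_\pi]\exp\Big(\frac{Hk}{n}\sum_{I}b_n^{1-|I|}\prod_{v\in I}x_v\Big), \tag{4}$$

*where $I$ ranges over the intervals of $\pi$.*

*Proof.* Split the intersection of two paths into *runs*, the maximal stretches of $\pi'$ whose nodes and edges belong to $\pi$. A run is described by an interval $I$ of $\pi$, a direction, and a starting position in $\pi'$. Each interval thus has at most $2k$ descriptions.

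Fix a set of descriptions, possibly empty. We show that the $\pi'$ with exactly these runs contribute at most

$$\mathbb E[w_\pi]\prod_{\text{runs}}\frac{H}{2n}\,b_n^{1-|I|} \tag{5}$$

to $\sum_{\pi'}\mathbb E[w_\pi w_{\pi'}]$. Summing over sets of descriptions and using $\prod_i(1+u_i)\le e^{\sum_iu_i}$ then gives (4).

*Independent edges.* Let $Q$ be the law of the Markov chain with uniform start and transition probabilities

$$q_{uv}=\frac{P_{uv}\psi_v}{b_n\psi_u}\le\frac{K^2}{n}.$$

Put $w_\pi=Q(\pi)\prod_{e\in\pi}\mathbf 1\{e\in\mathbb G\}/P_e$, with $w_\pi=0$ if $Q(\pi)=0$. Then $\mathbb Ew_\pi=Q(\pi)$. The chain repeats a node with probability at most $k^2K^2/n=o(1)$, which gives the first property. Also,

$$\mathbb E[w_\pi w_{\pi'}]=Q(\pi)Q(\pi')\prod_{e\in\pi\cap\pi'}P_e^{-1}.$$

Given its past, the chain is at the first node of a prescribed run, at the prescribed time, with probability at most $K^2/n$. Along the run, the factors $q_{uv}/P_{uv}$ telescope to at most $Kb_n^{1-|I|}$. This gives (5) with $H=2K^3$.

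*Regular graphs.* Let $w_\pi$ be the conditional probability, given $\mathbb G$, that a nonbacktracking walk started at a uniform half-edge follows $\pi$. Run two such walks, conditionally independent given $\mathbb G$, and reveal the pairing as they move. Runs are defined using the edges that the walks actually traverse.

A newly paired half-edge leads to any given node with probability at most $d/(dn-4k)\le2/n$. Hence the first walk repeats a node with probability at most $2k^2/n=o(1)$.

Condition on the first walk. A self-avoiding second walk enters a run either at its initial node or through a newly paired edge. This has conditional probability at most $2/n$. Each further step of the run requires one particular half-edge, which is chosen with probability at most $1/(d-1)$. This gives (5) with $H=4$. ∎

**Lemma 2.** *Let $p_1,\dots,p_k$ be independent with density $f=f_n$. Suppose that*

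$$\Xi=\frac{Hk}{n}\sum_{I}b_n^{1-|I|}\prod_{i\in I}f(p_i)\longrightarrow0 \tag{6}$$

*in probability, where $I$ ranges over the intervals of $\{1,\dots,k\}$. Then there is $\varepsilon_{\mathbb G}$, tending to 0 in probability, such that every event $E$ satisfies*

$$\Big|\sum_\pi w_\pi\mathbb P_\pi(E)-\mathbb P_0(E)\Big|\le\varepsilon_{\mathbb G}. \tag{7}$$

*Consequently, every test fails against paths.*

*Proof.* Put $L_\pi=\prod_{v\in\pi}f(p_v)$ and $Z=\sum_\pi w_\pi L_\pi$. Then (7) holds with $\varepsilon_{\mathbb G}=\mathbb E_0|Z-1|$. It remains to show that $\mathbb E|Z-1|\to0$, where $\mathbb E$ averages over both the graph and the null p-values.

Fix $\delta>0$. Let $\Xi_\pi$ be the quantity (6) computed from the p-values on $\pi$, and put

$$Z'=\sum_\pi w_\pi L_\pi\mathbf 1\{\Xi_\pi\le\delta\}.$$

Multiplying by $L_\pi$ changes the law of the p-values on $\pi$ to $F$. Hence $\mathbb EZ'\to1$. Since $Z'\le Z$ and $\mathbb EZ\le1$, also $\mathbb E(Z-Z')\to0$. The same change of measure, followed by (4) with $x_v=f(p_v)$, gives

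$$\mathbb EZ'^2\le\mathbb E[Z'Z]=\sum_\pi\mathbb E_\pi\Big[\mathbf 1\{\Xi_\pi\le\delta\}\sum_{\pi'}\mathbb E[w_\pi w_{\pi'}]\prod_{v\in\pi\cap\pi'}f(p_v)\Big]\le e^\delta .$$

Thus $\limsup\mathbb E|Z-1|\le\sqrt{e^\delta-1}$. Let $\delta\to0$.

Finally, apply (7) to the whole space and to the acceptance region of a test. This gives

$$(1+\varepsilon_{\mathbb G})\max_\pi\mathbb P_\pi(\text{accept})\ge\mathbb P_0(\text{accept})-\varepsilon_{\mathbb G},$$

where the maximum is over paths in $\mathbb G$. The risk is therefore at least $1-2\varepsilon_{\mathbb G}$. ∎

### A.2 Proofs of Theorems 3(b) and 1

*Proof of Theorem 3(b).* By monotonicity of $D_t$, we may assume $1/(1-\gamma)<t<2$. Put $s=t-1\in(0,1)$. Under $F$,

$$\mathbb E\,(f(p)/b_n)^s=e^{s(D_t(F)-\log b_n)},$$

which is eventually bounded by a constant smaller than 1. There are at most $k$ intervals of each length. Using $(\sum_iu_i)^s\le\sum_iu_i^s$, we obtain

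$$\mathbb E\,\Xi^s=O\big(k(Hk/n)^s\big)=n^{\gamma t-(t-1)+o(1)}.$$

The exponent is negative because $t(1-\gamma)>1$. Lemma 2 applies. ∎

*Proof of Theorem 1.* Each $F_\alpha$ has a bounded density, so $D_t(F_\alpha)<\log b$ for some $t>1/(1-\gamma)$. The preceding proof gives (7) for $F_\alpha$.

Let $E_\alpha$ be the event that $T_\alpha$ exceeds the rejection threshold. It has the same probability under $F$ and under $F_\alpha$. The weights $w_\pi$ do not depend on the signal. Therefore

$$\sum_\pi w_\pi\mathbb P_\pi(\text{reject})\le\sum_{\alpha\in\mathcal L}\mathbb P_0(E_\alpha)+o(1)\le|\mathcal L|\,\mathbb P_0(\text{reject})+o(1).$$

Since $\sum_\pi w_\pi\to1$ in probability, the claim follows. ∎

### A.3 Proof of Theorem 4(b)

Here $b_n=n^a$, $K=1$ and $H=2$. Since $F_n$ is concave, $F_n(x)/x$ is nonincreasing and $f(x)\le F_n(x)/x$. The functions $y\mapsto-\log_nF_n(n^{-y})$ are therefore nondecreasing and 1-Lipschitz, and vanish at 0. The limit $z$ has the same properties, and (2) holds uniformly on bounded intervals.

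Taking $\ell=1$ and $y_1=1$ in (3) shows that $z(1)>\gamma$. So with probability tending to 1, all $k$ p-values in (6) are at least $1/n$. Define

$$\xi_\ell=2k\,n^{-A_\ell}\prod_{i=1}^\ell f(p_i)\mathbf 1\{p_i\ge1/n\}.$$

Because $x\mapsto\min(1,x)$ is subadditive, (6) will follow from

$$k\sum_{\ell\ge1}\mathbb E\min(1,\xi_\ell)\to0. \tag{8}$$

Cover $[1/n,1]$ by $O(\log n)$ dyadic cells $(n^{-y}/2,\,n^{-y}]$ with $y\in[0,1]$. Uniformly over cells, the $F_n$-mass is at most $n^{-z(y)+o(1)}$, and $f\le n^{y-z(y)+o(1)}$ on the cell.

*Fixed $\ell$.* Assign a cell with exponent $y_i$ to each $p_i$, and put

$$e_1=\gamma-\sum_iz(y_i),\qquad e_0=A_\ell-\sum_iy_i. \tag{9}$$

On this product of cells, $\xi_\ell\le n^{e_1-e_0+o(1)}$. Its contribution to $k\,\mathbb E\min(1,\xi_\ell)$ is thus at most $n^{\min(e_1,\,2e_1-e_0)+o(1)}$.

Let $\delta=\gamma_a-\gamma>0$. By (3), $e_1\le(e_0)_+/2-\delta$, so $\min(e_1,2e_1-e_0)\le-\delta$. There are $n^{o(1)}$ products of cells. Hence each fixed term of (8) tends to 0.

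*Large $\ell$.* Put $s=z(a)/2\in(0,1/2]$. The cell with exponent $y$ contributes at most

$$n^{-z(y)+s(y-z(y)-a)+o(1)}$$

to $\mathbb E[(f(p)/n^a)^s\mathbf 1\{p\ge1/n\}]$. If $y\le a$, then $y-z(y)\le a-z(a)$, so the exponent is at most $-sz(a)+o(1)$. If $a\le y\le1$, it is at most $-z(a)+s+o(1)$. In both cases it is at most $-z(a)^2/2+o(1)$. For large $n$ and all $\ell$, it follows that

$$k\,\mathbb E\min(1,\xi_\ell)\le k\,\mathbb E\xi_\ell^s\le k(2k)^s\,n^{-\ell z(a)^2/3}\le2n^{1-\ell z(a)^2/3}.$$

The sum over $\ell>6/z(a)^2$ tends to 0. This proves (8), and Lemma 2 applies. ∎

## B Analysis of CTS

### B.1 Proof of Theorem 2

Under $\mathcal H_0$, the data and the replicas are exchangeable. A given statistic is strictly largest on the data with probability at most $1/(R+1)$. The size is therefore at most $J/(R+1)\le1/\log n$.

To compute $T_g$, enumerate the alive threads by depth-first search, and stop when the sum reaches $B$. Each alive thread adds at least 1, so at most $B+1$ are visited. Each has at most $\ell_{\max}\Delta$ extensions, and each extension is checked in polylogarithmic time.

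Deciding whether $T_y=\infty$ takes $O(n\Delta)$ operations. If $T_y$ is finite, there are at most $nM^M$ partial paths to enumerate. Global sums take linear time. Finally, $J$, $R$, $M^M$ and $B/n$ are all $n^{o(1)}$. ∎

### B.2 Proof of Theorem 3(a)

Call a thread *$L$-thin* if, for every $i$, its first $i$ nodes contain at most $i/L$ jumps.

**Lemma 3.** *Let the maximum degree be at most $\Delta$, with $\Delta\ge2$, and let $\ell,L$ be positive integers. Every connected set $S$ with $|S|\ge\ell\Delta^L$ contains at least $|S|/(2\ell^2\Delta^{L+1})$ disjoint $L$-thin threads of length $\ell$.*

*Proof.* We first find one such thread in any connected set $C$ with $|C|\ge\ell\Delta^L$. Start from any node. Suppose the current thread has fewer than $\ell$ nodes. Then fewer than $\ell\Delta^L$ nodes lie within distance $L-1$ of it in $\mathbb G[C]$, so some node is at distance exactly $L$. Append the $L$ new nodes of a shortest path to that node, in order.

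Jumps can occur only at positions $2+L,2+2L,\dots$. Repeating the step and truncating gives an $L$-thin thread of length $\ell$.

Now take a maximal disjoint family of such threads in $S$, with $m\ge1$ members. Each component of the remaining nodes is adjacent to a member, so there are at most $m\ell\Delta$ components. By maximality, each has fewer than $\ell\Delta^L$ nodes. Hence $|S|\le m\ell+m\ell^2\Delta^{L+1}$. ∎

Let $N_\ell=\sum_\sigma e^{-\kappa j(\sigma)}$, summed over all threads of length $\ell$.

**Lemma 4.** *For the graphs in Theorem 3(a) and any fixed $b'>b$, the following hold with probability tending to 1: $\Delta\le(\log n)^{O(1)}$, and $N_\ell\le ne^\kappa b'^\ell$ for all $\ell\le\ell_{\max}$.*

*Proof.* Suppose first that degrees are at most $d$. The last node of a thread of length $\ell\ge2$ has an earlier neighbor. So the thread has at most $d-1$ extensions without a jump, and at most $\ell d$ with one. Thus $N_2\le nd$ and

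$$N_{\ell+1}\le(d-1+\ell de^{-\kappa})N_\ell .$$

The claim follows because $\ell_{\max}e^{-\kappa}\to0$.

In the independent-edge model, expected degrees are at most $Kb_n$, and a Chernoff bound controls $\Delta$. By (1),

$$\sum_v(P^m)_{uv}\le Kb_n^m\qquad\text{for all }u,m.$$

Fix the positions of $j$ jumps, and for each jump fix the index of an earlier neighbor. The thread then consists of a first node and $j+1$ paths, each attached to an earlier node. Sum out these paths from last to first. The expected number of such threads is at most $nK^{j+1}b_n^{\ell-1}$. Hence, for large $n$ and $\ell\le\ell_{\max}$,

$$\mathbb EN_\ell\le nKb_n^{\ell-1}(1+\ell Ke^{-\kappa})^{\ell-1}\le2nKb_n^{\ell-1}.$$

Markov's inequality and a union bound finish the proof, since $K\ell_{\max}e^{-\kappa}\to0$. ∎

*Proof of Theorem 3(a).* The size tends to 0 by Theorem 2, so it remains to bound the power.

Suppose first that $\gamma>1/2$. Since $f$ is nonuniform, some dyadic interval has $F$-mass greater than its length. Its indicator $g$ is a score function for large $n$. The anomaly raises the mean of $\sum_vg(p_v)$ by at least a constant times $n^\gamma$. By Hoeffding's inequality, with probability tending to 1, this sum is within $\sqrt n\log n$ of its mean on the data and on every replica. So CTS rejects.

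Now suppose that $D_t(F)>\log b$ for $t=1/(1-\gamma)$. Equivalently, $\|f\|_t>b^\gamma$.

*Choice of the score function.* Let $f_m$ be the average of $f$ over dyadic intervals of length $2^{-m}$. Then $\|f_m\|_t\uparrow\|f\|_t$, so $\|f_m\|_t>b^\gamma$ for some $m$. Put $\phi=f_m^t/(b\int f_m^t)$. Since $t\gamma+1=t$,

$$b\int\phi=1,\qquad \int\phi^\gamma\,dF=\|f_m\|_t/b^\gamma>1 .$$

Scale $\phi$ down slightly, replace its zeros by small positive numbers, and round its logarithm to dyadic rationals. We obtain a fixed $g$, which is a score function for all large $n$, and constants $b'>b$, $\eta>0$ and $\vartheta\in(0,\gamma)$ such that

$$b'\int e^g<1,\qquad \Lambda:=\int e^{\vartheta(g-\eta)}\,dF>1. \tag{10}$$

Fix a graph satisfying Lemma 4.

*The replicas.* Under $\mathcal H_0$,

$$\mathbb E_0\sum_{\sigma\text{ alive}}e^{g(\sigma)}\le\sum_{\ell\le\ell_{\max}}N_\ell\Big(\int e^g\Big)^\ell=O(ne^\kappa).$$

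So some replica has $T_g=B$ with probability $O(Re^{-\kappa})=o(1)$.

*The data.* Put $L=\lceil\kappa/\eta\rceil$. Then $\Delta^{L+1}=n^{o(1)}$. By Lemma 3, every admissible $S$ contains at least $n^{\gamma-o(1)}$ disjoint $L$-thin threads of length $\ell_{\max}$. Along one of them, the prefix of length $i$ has score at least

$$W_i=\sum_{j\le i}\big(g(p_{v_j})-\eta\big).$$

Let $\tau$ be the first $i$ with $W_i\ge\log B$. Let $E$ be the event that $\tau\le\ell_{\max}$ and $W_i\ge0$ for all $i\le\tau$. On $E$, the prefix of length $\tau$ is alive and has score at least $\log B$, so $T_g=B$.

Tilt the law of each p-value by $e^{\vartheta(g-\eta)}/\Lambda$. The logarithmic moment generating function of $g-\eta$ under $F$ is convex, zero at 0, and positive at $\vartheta$. Its derivative at $\vartheta$ is therefore positive, so the tilted walk has positive drift.

Such a walk stays nonnegative forever with positive probability. It also exceeds $\log B$ by time $\ell_{\max}$ with probability tending to 1. Hence $E$ has tilted probability at least a constant $c>0$. Undoing the tilt at time $\tau$, and using $\Lambda>1$, gives

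$$\mathbb P_S(E)=\mathbb E_{\rm tilt}\big[\Lambda^\tau e^{-\vartheta W_\tau}\mathbf 1_E\big]\ge c\,e^{-\vartheta(\log B+\max g)}=n^{-\vartheta-o(1)} .$$

These events are independent for disjoint threads. The probability that none occurs is at most $\exp(-n^{\gamma-\vartheta-o(1)})$, uniformly in $S$. Thus, with probability tending to 1, $T_g=B$ on the data and $T_g<B$ on all replicas. ∎

### B.3 Proof of Theorem 4(a)

*Choice of levels.* Use the notation (9). Since $\gamma>\gamma_a$ and $z$ is continuous, there are $\ell$ and dyadic rationals $y_1,\dots,y_\ell$ with

$$e_1>(e_0)_+/2 .$$

If $\ell\ge2$ and some $y_i\le a$, deleting that entry does not decrease $e_1$ or increase $e_0$. We may therefore assume that $\ell=1$ or that all $y_i>a$.

Since $2\gamma<1\le A_\ell$, the inequality $2e_1>e_0$ implies $\sum_iy_i>2\sum_iz(y_i)$. After reordering, $y_1>z(y_1)$. Put $\alpha_i=n^{-y_i}$. Then $F_n(\alpha_1)\ge2\alpha_1$ for large $n$, and $T_y$ is one of the statistics of CTS. Fix $\delta>0$ with $e_1>(e_0)_+/2+2\delta$.

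*The replicas.* Under $\mathcal H_0$,

$$\mathbb E_0X_y\le n\Delta^{\ell-1}\prod_i\alpha_i\le n^{e_0+o(1)}.$$

Condition on one path being counted. A second path that meets it has at most $(\ell+1)^\ell$ patterns of shared nodes. Given the pattern, each new node can be chosen as a neighbor of a node already fixed, in at most $\Delta$ ways. It passes its level with probability $\alpha_i$, and $\Delta\alpha_i\le1$ when $\ell\ge2$. Hence

$$\operatorname{Var}_0X_y\le(\ell+1)^\ell\,\mathbb E_0X_y .$$

By Chebyshev's inequality, for large $n$,

$$\mathbb P_0\big(|X_y-\mathbb E_0X_y|>n^{(e_0)_+/2+\delta}\big)\le n^{-\delta}. \tag{11}$$

For $\ell\ge2$, we also have $\mathbb P_0(T_y=\infty)\le n(\Delta\max_i\alpha_i)^M\le1/n$ for large $n$, because $\min_iy_i>a$ and $M\to\infty$. As $R=n^{o(1)}$, with probability tending to 1 every replica satisfies

$$T_y\le\mathbb E_0X_y+n^{(e_0)_+/2+\delta}. \tag{12}$$

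*The data.* Let $(U_v)$ be independent and uniform. Put $p_v=F_n^{-1}(U_v)$ on $S$ and $p_v=U_v$ elsewhere. Concavity gives $p_v\le U_v$, so every path counted by $X_y(U)$ is also counted by $X_y(p)$. We now find many additional paths.

Root a spanning tree of $\mathbb G[S]$, and group its nodes by depth modulo $\ell$. Let $C_1$ be the largest group, so that $|C_1|\ge n^\gamma/\ell$. Put

$$S_1=\{v\in C_1:\alpha_1<U_v\le F_n(\alpha_1)\}.$$

For $1\le j<\ell$, let $C_{j+1}$ be the set of parents of nodes in $S_j$, and put

$$S_{j+1}=\{v\in C_{j+1}:U_v\le F_n(\alpha_{j+1})\}.$$

The sets $C_1,\dots,C_\ell$ lie in different depth classes. Given the earlier steps, $|S_j|$ is therefore binomial with $|C_j|$ trials and success probability at least $F_n(\alpha_j)/2$.

Every node of $S_j$ has $p_v\le\alpha_j$. If $j<\ell$ and $M$ of these nodes share a parent, then $T_y(p)=\infty$. Otherwise $|C_{j+1}|\ge(|S_j|-1)/M$, since only the root has no parent.

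All the exponents $\gamma-\sum_{i\le j}z(y_i)$ are at least $e_1>0$. Applying a Chernoff bound at each of the $\ell$ steps shows that, with probability tending to 1 uniformly in $S$,

$$T_y(p)=\infty\qquad\text{or}\qquad |S_\ell|\ge n^{e_1-o(1)} .$$

Each node of $S_\ell$ ends a path $(v_1,\dots,v_\ell)$ with $v_j\in S_j$ for all $j$. This path is counted by $X_y(p)$. It is not counted by $X_y(U)$, because $U_{v_1}>\alpha_1$. Applying (11) to $U$, we conclude that with probability tending to 1,

$$T_y(p)\ge\mathbb E_0X_y-n^{(e_0)_+/2+\delta}+n^{e_1-o(1)} .$$

For large $n$ this exceeds the bound (12), so CTS rejects. Together with Theorem 2, this proves that CTS succeeds. Finally, $G(n,n^{a-1})$ has maximum degree at most $2n^a$ with probability tending to 1, so the result applies to it. ∎
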